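# ON SELECTING REGRESSION VARIABLES FROM THE FITTED VALUES ALONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Härdle proposed to choose among regression M-estimates by the penalized length of the fitted vector, without looking at the residuals. We ask how well any rule can do that sees only the fitted vectors. Assume a smooth convex fitting criterion with derivative ψ, Härdle's design conditions, uniformly small model biases, and regression values bounded by B. The smallest ratio of selected to optimal loss that can be guaranteed asymptotically is then exactly (1+κ)/(1−κ), where κ = B|Eψ″|/Eψ′, and it is infinite for κ ≥ 1. Härdle's own rule is asymptotically optimal on this class if and only if Eψ″ = Eψψ′ = 0, so his optimality theorem does not hold as stated. Optimal rules based on the fits are given for two special kinds of model family.

Keywords and Phrases: variable selection, robust regression, asymmetric errors, minimax loss ratio

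AMS Subject Classification: Primary 62J05, Secondary 62F35

## 1. Introduction and Results

Let $Y=\mu+e$ be a vector of $n$ observations whose errors are independent with common distribution $F$. A model $p$ in a finite family $P_n$ is a set of regressors spanning a space $V_p\subset\mathbb R^n$ of dimension $k(p)\ge1$. The fit $\hat\mu(p)$ minimizes $\sum_i\rho(Y_i-m_i)$ over $m\in V_p$, where $\exp(-\rho)$ need not be proportional to the error density. Its loss is $L(p)=\|\hat\mu(p)-\mu\|^2$. Härdle (1987) suggested minimizing

$$W(p)=-\|\hat\mu(p)\|^2+2\gamma k(p),\qquad \gamma=E\psi^2(e)/(E\psi'(e))^2,\quad\psi=\rho'.$$

Once $\gamma$ is known, this score uses nothing but the fitted vector. We shall determine how much is lost by discarding the rest of the data.

For least squares nothing is lost. By Pythagoras' theorem $W$ differs from the $C_p$ of Mallows (1973) by a constant, and the optimality results of Shibata (1981) and Li (1987) apply. For other $\rho$, the criteria of Ronchetti (1985), Ronchetti and Staudte (1994) and Burman and Nolan (1995) use residuals. So does the risk estimate of Bellec and Koriyama (2023), which treats dimensions proportional to $n$.

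Comparisons between estimates underlie the Wald-type criterion of Sommer and Huggins (1996) and the Lepski-type methods of Reiß, Rozenholc and Cuenod (2009) and Spokoiny and Willrich (2015). We know of no earlier work on the limits of selection from the fits. The effect responsible for our main result, the second order bias of M-estimates under asymmetry, is classical (Huber, 1973; Mammen, 1989).

**Condition 1.** The function $\rho$ is convex, and $\psi',\psi'',\psi'''$ exist and are bounded. The variable $\psi(e)$ has mean zero, positive variance and moments of all orders, and $E\psi'(e)>0$.

Multiplying $\rho$ by a positive constant changes no fit, so we take $E\psi'(e)=1$. Define

$$a=\frac{E\psi''(e)}{E\psi'(e)},\qquad c=\frac{E\psi(e)\psi'(e)}{E\psi^2(e)},\qquad \lambda(t)=E\psi(e+t).$$

Let $M(p)$ be the orthogonal projection on $V_p$, with diagonal elements $h_i(p)$ and largest diagonal element $h(p)$. Put

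$$b(p)=\mu-M(p)\mu,\qquad R(p)=\|b(p)\|^2+\gamma k(p).$$

The next two conditions are Härdle's. All limits are for $n\to\infty$, and $\mu$ and the design may depend on $n$.

**Condition 2.** $\sum_{p\in P_n}R(p)^{-N}\to0$ for some positive integer $N$.

**Condition 3.** $\max_{p\in P_n}h(p)R(p)\to0$.

Most of our results also require the biases to be uniformly small.

**Condition 4.** $\max_{p\in P_n}\|b(p)\|_\infty\to0$.

A *problem* is a sequence of pairs $(\mu,P_n)$. For $B>0$, let $\mathcal D(B)$ be the class of problems that satisfy Conditions 2 and 3 and have $\|\mu\|_\infty\le B$. Let $\mathcal C(B)$ be the subclass that also satisfies Condition 4.

The *worst ratio* of a selector $\hat p$ on a class is the infimum of those $r$ for which

$$P\{L(\hat p)>r\min_{p\in P_n}L(p)\}\to0$$

for every problem in the class. It is $\infty$ if there is no such $r$. Worst ratio one is the same as asymptotic optimality throughout the class.

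A selector is *fit-based* if it depends on $Y$ only through $\{\hat\mu(p):p\in P_n\}$. It may be randomized, and it may use $\psi$, $F$, $B$ and the spaces $V_p$. Write

$$\Lambda(\kappa)=\frac{1+\kappa}{1-\kappa}\quad(0\le\kappa<1),\qquad\Lambda(\kappa)=\infty\quad(\kappa\ge1).$$

The notation $Z(p)=o_u(R^s)$ means that $\max_p|Z(p)|/R(p)^s\to0$ in probability, and $O_u$ is defined likewise. The argument $p$ is often omitted.

The first result identifies what $W$ minimizes.

**Theorem 1.** Assume Condition 1 and put $a'=a-2c$. For every problem in $\mathcal C(B)$,

$$W(p)=C_n+\sum_i(1-a\mu_i)\,b_i^2+\gamma\sum_i(1-a'\mu_i)\,h_i+o_u(R),\tag{1}$$

where $C_n$ does not depend on $p$. The worst ratio of the minimizer of $W$ on $\mathcal C(B)$ is $\Lambda(B\max\{|a|,|a'|\})$. It equals one if and only if $a=c=0$.

The main result shows how far any other use of the fits can improve on this.

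**Theorem 2.** Under Condition 1, the smallest worst ratio of a fit-based selector on $\mathcal C(B)$ is $\Lambda(B|a|)$. It is attained by minimizing

$$W^*(p)=-\|\hat\mu(p)\|^2+2\gamma\sum_i\{1-c\hat\mu_i(p)\}h_i(p).$$

A criterion based on residuals has worst ratio one on the same class (Section 4). Thus $\Lambda(B|a|)$ is the exact price of discarding them.

**Remark 1.** If $F$ is symmetric and $\psi$ is odd, then $a=c=0$. If the likelihood is correctly specified, integration by parts gives $a=c$, hence $a'=-a$. In that case $W$ itself attains the bound of Theorem 2, but it is not asymptotically optimal on $\mathcal C(B)$ unless $a=0$.

Without Condition 4 even symmetry does not help.

**Theorem 3.** Under Condition 1, every fit-based selector has worst ratio on $\mathcal D(B)$ at least

$$\sup_{0<|t|\le B}\frac{\lambda(t)}{t}\Big/\inf_{0<|t|\le B}\frac{\lambda(t)}{t}.$$

This exceeds one unless $\lambda$ is linear on $[-B,B]$. For bounded $\psi$ it is at least $B/\sup|\psi|$.

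**Remark 2.** Härdle's theorem asserts that $W$ is asymptotically optimal under Conditions 2 and 3 and a weaker form of Condition 1. Theorems 1 and 3 contradict this. In the technical report version, the third term of his formula (4) is bounded by his formula (8). That formula is proved for unit vectors, but is applied to a vector whose length is typically of order $\sqrt n$. Lemma 3 below evaluates the neglected term.

The lower bounds in Theorems 2 and 3 use two non-nested models without an intercept. Additional structure can remove the obstruction. Call $P_n$ *closed under unions* if with $p$ and $p'$ it contains the model $p\cup p'$, whose space is $V_p+V_{p'}$. Hierarchical sequences are an example. For such a family define

$$T(p,p')=\|\hat\mu(p\cup p')-\hat\mu(p)\|^2-\|\hat\mu(p\cup p')-\hat\mu(p')\|^2+2\gamma\{k(p)-k(p')\}.$$

**Theorem 4.** Assume Conditions 1–3. No bound on $\mu$ is required.

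(a) If $P_n$ is closed under unions, a minimizer of $\max_{p'}T(p,p')$ is asymptotically optimal.

(b) If Condition 4 holds, every model contains the constant vector, and $a\ne0$, then a minimizer of

$$S(p)=\frac2a\Big\{\sum_i\hat\mu_i(p)+c\gamma k(p)\Big\}$$

is asymptotically optimal.

Part (b) has no counterpart in least squares, where the sum of the fitted values is the same in all models with an intercept. When $a\neq0$, its small variation between models measures the loss.

Section 2 derives the theorems from four lemmas. Section 3 contains examples, and Section 4 treats a residual criterion and the estimation of the constants. The lemmas are proved in Section 5.

## 2. Proof of the Theorems

Products and functions of vectors are taken coordinatewise. We write $D_w$ for the diagonal matrix with diagonal $w$, and $\|A\|_F$ for the Frobenius norm. The letter $C$ denotes constants that do not depend on $n$ or $p$. Put

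$$\tilde e=\psi(e),\qquad u=M\tilde e,\qquad \tilde\mu=M\mu+u,\qquad\hat v=\hat\mu-M\mu,\qquad d=\mu-\hat\mu=b-\hat v.$$

Thus $\tilde\mu$ is the least squares fit to Härdle's pseudodata $\mu+\tilde e$. In Lemmas 1 and 3, $w=w(p)$ is any nonrandom vector with $\|w\|_\infty\le C$.

**Lemma 1.** Assume Conditions 1–3. Let $\xi_i$ and $\eta_i$ be fixed functions of $e_i$ with mean zero and moments of all orders.

(a) $\langle g,\xi\rangle=o_u(R)$ for nonrandom $g(p)$ with $\|g\|^2\le CR$.

(b) $\xi'A\eta=E(\xi_1\eta_1)\operatorname{tr}A+o_u(R)$ for nonrandom $A(p)$ with $\|A\|_F^2\le CR$.

(c) $\|M(wb\xi)\|=o_u(R^{1/2})$.

(d) If $\xi_1$ is bounded, the operator norm of $MD_{w\xi}M$ is $o_u(1)$.

**Lemma 2.** Under Conditions 1–3,

$$\|u\|^2=\gamma k+o_u(R),\qquad\|\hat v-u\|^2=o_u(R),\qquad L=R+o_u(R),\qquad\|\hat v\|_\infty=o_u(1).$$

This is essentially the linearization in Härdle's Lemmas 1 and 2. The next lemma carries it one order further.

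**Lemma 3.** Assume Conditions 1–4. For every bounded measurable $\phi$,

$$\sum_iw_i\phi(e_i)d_i^2=E\phi(e)\sum_iw_i(b_i^2+\gamma h_i)+o_u(R).\tag{2}$$

If in addition $w(p)\in V_p$, then

$$\langle w,\hat\mu-\tilde\mu\rangle=\frac a2\sum_iw_i(b_i^2+\gamma h_i)-c\gamma\sum_iw_ih_i+o_u(R).\tag{3}$$

The last lemma says when two regression vectors that favour different models cannot be told apart from the fits.

**Lemma 4.** Assume Condition 1, and let $l=\lfloor n/4\rfloor$ and $r>1$. Let $x,z,\mu^0,\mu^1\in\mathbb R^{n-2l}$ have uniformly bounded entries, with $\|\mu^j\|_\infty\le B$. Suppose that, for $y\in\{x,z\}$ and $j\in\{0,1\}$:

(i) $\|y\|^2\asymp n$, $\ \|\mu^j-y\|^2\asymp n^{1/2}$ and $\langle y,\mu^j-y\rangle=O(n^{1/2})$;

(ii) $\sum_iy_i\{\lambda(\mu_i^1-y_i)-\lambda(\mu_i^0-y_i)\}=O(n^{1/4})$;

(iii) $\|\mu^0-z\|^2/\|\mu^0-x\|^2\to r$ and $\|\mu^1-x\|^2/\|\mu^1-z\|^2\to r$.

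Then every fit-based selector has worst ratio at least $r$ on $\mathcal D(B)$. The same is true on $\mathcal C(B)$ if also $\|\mu^j-y\|_\infty\to0$ for all $j$ and $y$.

One observation gives the upper bounds. Suppose that, up to a term free of $p$, a score equals $K(p)+o_u(R)$, where

$$(1-\kappa)R\le K\le(1+\kappa)R,\qquad\kappa<1.\tag{4}$$

Comparing its minimizer $\hat p$ with a minimizer of $R$ gives $R(\hat p)\le\{\Lambda(\kappa)+o_p(1)\}\min R$. By Lemma 2 the same inequality holds for $L$.

**Proof of Theorem 1.** Let $C_n=-\|\mu\|^2-2\langle\mu,\tilde e\rangle$. Lemmas 1(a) and 2 give

$$\tilde W(p):=-\|\tilde\mu\|^2+2\gamma k=C_n+\|b\|^2+2\langle b,\tilde e\rangle-\|u\|^2+2\gamma k=C_n+R+o_u(R).\tag{5}$$

Moreover,

$$\|\hat\mu\|^2-\|\tilde\mu\|^2=2\langle M\mu,\hat\mu-\tilde\mu\rangle+\|\hat v\|^2-\|u\|^2,$$

and the last difference is $o_u(R)$. Apply (3) with $w=M\mu=\mu-b$. By Condition 4 this vector is bounded, and it may be replaced by $\mu$ on the right of (3). This proves (1), and (4) gives the upper bound.

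For the lower bound, let $a^\circ$ be whichever of $a,a'$ has the larger modulus. We may suppose $a^\circ\ne0$. Fix $0<\kappa_0<\min(1,B|a^\circ|)$. Divide the coordinates into two halves $G_+,G_-$, and put $m_i=\pm\kappa_0/a^\circ$ on $G_\pm$.

By a *ripple* on $G$ we mean a vector supported on $G$ with entries $\delta$ and $-\delta$ in equal numbers, where $\delta\asymp n^{-1/4}$. One entry is zero if $|G|$ is odd. We define two models $p_+,p_-$ as follows.

* If $a^\circ=a$, take ripples $g_\pm$ on $G_\pm$ and put $\mu=m+g_++g_-$. Let $p_\pm$ be spanned by the indicators of $G_+$ and $G_-$ and by $g_\mp$. Then $b(p_\pm)=g_\pm$, $R(p_\pm)\sim\|g_\pm\|^2\asymp n^{1/2}$ and $h=O(1/n)$.
* Otherwise put $\mu=m$. Let $p_\pm$ consist of the vectors that are constant on $G_\mp$ and on each of $k_\pm\asymp n^{1/4}$ nearly equal blocks of $G_\pm$. Then $b=0$, $R(p_\pm)\sim\gamma k_\pm$ and $h=O(n^{-3/4})$.

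In both cases the problem lies in $\mathcal C(B)$, and (1) becomes

$$W(p_\pm)=C_n+(1\mp\kappa_0+o_p(1))R(p_\pm).$$

Arrange that $R(p_+)/R(p_-)$ tends to any given number in $(1,\Lambda(\kappa_0))$. The worse model $p_+$ is then selected with probability tending to one. Finally, let $\kappa_0$ increase to $\min(1,B|a^\circ|)$. ∎

**Proof of Theorem 2.** We have $W^*=W-2c\gamma\sum\hat\mu_ih_i$, and $\|\hat\mu-\mu\|_\infty=o_u(1)$ by Lemma 2 and Condition 4. Hence (1) gives

$$W^*=C_n+\sum_i(1-a\mu_i)(b_i^2+\gamma h_i)+o_u(R).$$

The upper bound follows from (4).

For the lower bound suppose $a\neq0$, and fix $0<\kappa_0<\min(1,B|a|)$. Define $G_\pm$ and $m$ as above, with $a^\circ=a$, in $\mathbb R^{n-2l}$. Choose ripples with $(1-\kappa_0)\|g_+\|^2=(1+\kappa_0)\|g_-\|^2$, that is,

$$\sum_i(1-am_i)(g_{+,i}^2-g_{-,i}^2)=0.\tag{6}$$

Put

$$x=m-\tfrac12(g_++g_-),\qquad z=m+\tfrac12(g_++g_-),\qquad\mu^0=x+g_-,\qquad\mu^1=x+g_+.$$

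Then $\mu^0-z=-g_+$ and $\mu^1-z=-g_-$, and $\|\mu^j\|_\infty\le B$ for large $n$. Since $m,g_+,g_-$ are mutually orthogonal, (i) of Lemma 4 holds. Assumption (iii) holds with $r=\Lambda(\kappa_0)$.

Condition 1 gives $\lambda(t)=t+at^2/2+O(|t|^3)$. For $y=x$ the sum in (ii) is therefore

$$-\tfrac12(\|g_+\|^2-\|g_-\|^2)+\tfrac a2\sum_im_i(g_{+,i}^2-g_{-,i}^2)+O(n^{1/4}),$$

which is $O(n^{1/4})$ by (6). For $y=z$ the two leading terms change sign, and the conclusion is the same. Lemma 4 gives the lower bound $\Lambda(\kappa_0)$ on $\mathcal C(B)$. Let $\kappa_0$ increase to $\min(1,B|a|)$. ∎

**Proof of Theorem 3.** The function $\lambda$ is nondecreasing, with $\lambda(0)=0$ and $\lambda'(0)=1$. So $t\lambda(t)>0$ for $t\ne0$. Take nonzero $t_1,t_2\in[-B,B]$ for which

$$r=\frac{\lambda(t_2)/t_2}{\lambda(t_1)/t_1}>1.$$

If there are none, the bound is trivial. Choose disjoint sets $G_1,G_2$ of sizes $n_1,n_2\asymp n^{1/2}$ such that

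$$n_1t_1\lambda(t_1)=n_2t_2\lambda(t_2)+O(1).\tag{7}$$

Define the four vectors of Lemma 4 by the following table.

| | $x_i$ | $z_i$ | $\mu_i^0$ | $\mu_i^1$ |
|---|---|---|---|---|
| $i\in G_1$ | $0$ | $-t_1$ | $0$ | $-t_1$ |
| $i\in G_2$ | $0$ | $-t_2$ | $-t_2$ | $0$ |
| other $i$ | $B$ | $B$ | $B$ | $B$ |

Assumption (i) is immediate. The sum in (ii) vanishes for $y=x$, and is $O(1)$ for $y=z$ by (7). Both ratios in (iii) equal $n_1t_1^2/(n_2t_2^2)$, which tends to $r$. Apply Lemma 4 and take the supremum over $t_1,t_2$. For the last assertion, note that $\lambda(t)/t\to1$ as $t\to0$, whereas $\lambda(B)/B\le\sup|\psi|/B$. ∎

**Proof of Theorem 4.** (a) If the fits $\hat\mu$ are replaced by $\tilde\mu$, Pythagoras' theorem turns $T(p,p')$ into $\tilde W(p)-\tilde W(p')$. Also $R(p\cup p')\le R(p)+R(p')$. By (5) and Lemma 2, for each $\varepsilon\in(0,1)$ the inequalities

$$|T(p,p')-R(p)+R(p')|\le\varepsilon\{R(p)+R(p')\},\qquad p,p'\in P_n,$$

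hold simultaneously with probability tending to one. Let $p^*$ minimize $R$. On this event,

$$(1-\varepsilon)R(\hat p)-(1+\varepsilon)R(p^*)\le T(\hat p,p^*)\le\max_{p'}T(p^*,p')\le2\varepsilon R(p^*).$$

Hence $R(\hat p)/R(p^*)\to1$ in probability, and Lemma 2 completes the argument.

(b) Formula (3) with $w=(1,\dots,1)'$ gives $S(p)=(2/a)\sum_i(\mu_i+\tilde e_i)+R+o_u(R)$. Apply (4) with $\kappa=0$. ∎

## 3. Examples

The failure of $W$ is not confined to the constructions above. It occurs for a fixed smooth regression curve.

**Example 1.** Let $\mu_i=f(i/n)$, with $f$ nonconstant and continuously differentiable on $[0,1]$. Model $k$ consists of the step functions on $k$ equal intervals, where $n^{1/4}\le k\le n^{2/5}$. For continuous $w$ we have, uniformly in $k$,

$$\sum_iw(i/n)b_i^2=\frac n{12k^2}\Big(\int wf'^2+o(1)\Big),\qquad\sum_iw(i/n)h_i=k\Big(\int w+o(1)\Big).$$

Here $\min R\asymp n^{1/3}$, $hR=O(1/k+k^2/n)$ and $\|b\|_\infty=O(1/k)$. So Conditions 2–4 hold, with $N=2$. Put

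$$A_1=\int(1-af)f'^2\Big/\int f'^2,\qquad A_2=\int(1-a'f).$$

By (1), the score $W$ multiplies the squared bias by $A_1$ and the variance by $A_2$. If both are positive, the selected dimension is asymptotically $\omega=(A_1/A_2)^{1/3}$ times the best one, and

$$L(\hat p)/\min L\to(2\omega+\omega^{-2})/3\quad\text{in probability}.$$

If either is negative, then at one end of the range $W-C_n$ is negative and of order at least $n^{2/5}$. Since $W-C_n=O_u(R)$, the loss ratio tends to infinity. This last conclusion persists when $k$ is restricted to powers of two, so that the family is hierarchical.

Adding a constant to the observations changes none of the losses. Yet a suitable constant makes $A_1$ or $A_2$ negative, unless $a=c=0$. The performance of $W$ thus depends on where the zero of the response scale is placed.

**Example 2.** Let the errors have density $3e^t(1+e^t)^{-4}$, and use the correct likelihood. Up to normalization $\psi(e)=4U-1$, where $U$ has the Beta$(1,3)$ distribution. This gives $a=c=1/3$. By Theorem 2, the best fit-based guarantee is the factor 2 on $\mathcal C(1)$, and there is no finite guarantee on $\mathcal C(3)$.

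In Example 1 take $f(x)=\bar f+x-1/2$. For $|\bar f|<3$ we get $\omega^3=(3-\bar f)/(3+\bar f)$, so $W$ is optimal only at $\bar f=0$. For $|\bar f|>3$ its loss ratio diverges. In contrast, $S(p)$ is optimal for every $\bar f$.

**Example 3.** Let the errors be centred normal and let $\psi$ be proportional to $\tanh$. This is a robust fit applied to clean data, the situation that motivated $W$. Here $a=c=0$, so $W$ is asymptotically optimal on every $\mathcal C(B)$. On $\mathcal D(B)$, Theorem 3 shows that no fit-based selector has worst ratio below $B\,E\cosh^{-2}(e)$.

## 4. Other methods and estimation of the constants

With our normalization, the robust Akaike criterion of Ronchetti (1985) is

$$A(p)=2\sum_i\rho(Y_i-\hat\mu_i(p))+2\gamma k(p).$$

For comparison we verify that it is asymptotically optimal under Conditions 1–4. Since $\|d\|_\infty=o_u(1)$, Taylor's formula gives

$$A(p)=2\sum_i\rho(e_i)+2\langle\tilde e,d\rangle+\sum_i\psi'(e_i)d_i^2+2\gamma k+o_u(R).$$

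By Lemmas 1 and 2,

$$\langle\tilde e,d\rangle=\langle\tilde e,b\rangle-\langle u,\hat v\rangle=-\gamma k+o_u(R).$$

By (2), the sum involving $\psi'$ is $R+o_u(R)$. So (4) applies with $\kappa=0$. The scores $A$ and $W$ are equivalent for the linearized fits, but Theorem 1 shows that they need not be equivalent for the actual fits.

The upper bounds remain valid if $\gamma$, $a$ and $c$ are replaced by consistent estimates that do not depend on $p$. The estimates of $\gamma$ and $c$ alter the scores by $o_u(R)$, and only the sign of $a$ affects the minimizer of $S$. Under Conditions 1–4, such estimates are given by sample moments of the residuals from one nonrandom model in $P_n$, because these residuals are uniformly close to the errors. The lower bounds hold even when $F$ is known.

## 5. Proofs

We shall use two consequences of the definition of $h$:

$$\|v\|_\infty\le h^{1/2}\|v\|\quad(v\in V_p),\qquad\|M\zeta\|\le h^{1/2}\|\zeta\|_1\quad(\zeta\in\mathbb R^n).\tag{8}$$

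**Proof of Lemma 1.** Let $|\cdot|_s$ denote the $L^s$ norm, with $s=2N$. For martingale differences $Z_i$, the inequalities of Burkholder (1973) and Minkowski give $|\sum Z_i|_s^2\le C\sum|Z_i|_s^2$. This yields bounds of the type given by Whittle (1960):

$$\big|\,\|A\xi\|\,\big|_s\le C\|A\|_F,\qquad\big|\xi'A\eta-E\xi'A\eta\big|_s\le C\|A\|_F.\tag{9}$$

For the first, apply the martingale bound to each row of $A$, and then Minkowski's inequality to the sum of squares. For the second, split the form into its centred diagonal part and the two martingale sums

$$\sum_i\xi_i\sum_{j<i}A_{ij}\eta_j,\qquad\sum_j\eta_j\sum_{i<j}A_{ij}\xi_i.$$

If $|Z(p)|_{2N}\le CR(p)^{\nu-1/2}$, then Markov's inequality and Condition 2 give $Z=o_u(R^\nu)$. Parts (a) and (b) follow from (9). So does (c), since $\|MD_{wb}\|_F^2\le ChR\le C$.

For (d), a unit vector $v\in V_p$ has $\sum v_i^4\le h$. By Hoeffding's inequality,

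$$P\Big\{\Big|\sum_i w_i\xi_iv_i^2\Big|>\varepsilon\Big\}\le2\exp\{-\varepsilon^2/(Ch)\}.$$

The operator norm is at most twice the maximum of this quadratic form in modulus over a $1/4$-net of the unit sphere of $V_p$. The net can be taken to have at most $9^k$ points. Now $k\le R/\gamma$, and $hR\to0$ uniformly. So for large $n$ the norm exceeds $2\varepsilon$ with probability at most $2e^{-R}$. The sum of these bounds over $P_n$ tends to zero by Condition 2. ∎

**Proof of Lemma 2.** The first assertion is Lemma 1(b) with $A=M$. Put $\xi_i=\psi'(e_i)-1$. The vector $\hat v$ minimizes the convex function $\sum\rho(e_i+b_i-v_i)$ on $V_p$. Its negative gradient is

$$G(v)=M\psi(e+b-v)=u-v+M(b\xi)-MD_\xi Mv+M\zeta,\qquad|\zeta_i|\le C(b_i-v_i)^2.$$

With probability tending to one, $\|u\|^2\le2R$ for all $p$. On this event, if $\|v-u\|^2\le R$, then (8) gives $\|M\zeta\|\le C(hR)^{1/2}R^{1/2}$. Condition 3 and Lemma 1(c),(d) now show that

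$$\sup_{\|v-u\|^2\le R}\|G(v)-(u-v)\|=o_u(R^{1/2}).$$

Fix $\varepsilon\in(0,1)$. With probability tending to one, $\langle v-u,G(v)\rangle<0$ for all $p$ and all $v\in V_p$ with $\|v-u\|=\varepsilon R^{1/2}$. By convexity, every minimizer then lies inside this sphere. This proves the second assertion. The other two follow from $L=\|b\|^2+\|\hat v\|^2$, (8) and Condition 3. ∎

**Proof of Lemma 3.** By Lemma 2, replacing $d$ by $b-u$ changes the left side of (2) by $o_u(R)$. Write $\phi(e_i)=E\phi(e)+\xi_i$. For the constant part, Lemma 1(a),(b) gives

$$\sum_i w_i(b_i-u_i)^2=\sum_i w_ib_i^2-2\langle M(wb),\tilde e\rangle+\tilde e'MD_wM\tilde e=\sum_i w_i(b_i^2+\gamma h_i)+o_u(R).$$

The centred part is

$$\langle wb^2,\xi\rangle-2\langle M(wb\xi),u\rangle+u'MD_{w\xi}Mu.$$

Its three terms are $o_u(R)$ by Lemma 1(a), (c) and (d), respectively. This proves (2).

Now let $w\in V_p$ and $\xi_i=\psi'(e_i)-1$. The estimating equations give $\langle w,\psi(e+d)\rangle=0$. Expand to second order, and use $\langle w,\tilde e+d\rangle=\langle w,u-\hat v\rangle$. The result is

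$$\langle w,\hat v-u\rangle=\langle w\xi,d\rangle+\tfrac12\sum_iw_i\psi''(e_i)d_i^2+O(\|d\|_\infty\|d\|^2).\tag{10}$$

The remainder is $o_u(R)$ by Lemma 2 and Condition 4. The middle term is given by (2). For the first term,

$$\langle w\xi,d\rangle=\langle wb,\xi\rangle-\xi'D_wM\tilde e-\langle M(w\xi),\hat v-u\rangle.$$

Here $\langle wb,\xi\rangle=o_u(R)$ by Lemma 1(a). Lemma 1(b) gives $\|M(w\xi)\|^2=O_u(R)$, so the last term is $o_u(R)$ by Lemma 2. Finally $E\xi_1\tilde e_1=c\gamma$, so Lemma 1(b) gives

$$\xi'D_wM\tilde e=c\gamma\sum_iw_ih_i+o_u(R).$$

Substitution in (10) proves (3). ∎

**Proof of Lemma 4.** This is a testing argument of Le Cam's type. The fits are observed exactly, so it is not enough to show that they are close under $\mu^0$ and $\mu^1$. We add two nuisance parameters that make their distributions close in total variation.

Append two blocks $J_x,J_z$ of $l$ coordinates each. Put $\tau=n^{-1/3}$ and $s=l\tau^2\asymp n^{1/3}$. For $(\theta_x,\theta_z)\in[0,1]^2$, extend the vectors by

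$$(x_i,z_i,\mu_i^j)=(\tau,0,\tau\theta_x)\ \text{ on }J_x,\qquad(x_i,z_i,\mu_i^j)=(0,\tau,\tau\theta_z)\ \text{ on }J_z.$$

The two models are the lines spanned by the extended $x$ and $z$. Assumption (i) remains true after the extension. For the model spanned by $y$, it gives

$$h=O(1/n),\qquad b=\mu^j-y+O(n^{-1/2})\,y,\qquad R=\|\mu^j-y\|^2+O(1).$$

The new coordinates contribute $O(s)=o(n^{1/2})$ to $R$. Hence every sequence of choices of $(j,\theta_x,\theta_z)$ defines a problem in $\mathcal D(B)$, and in $\mathcal C(B)$ under the additional assumption. By (iii) and Lemma 2, the loss ratio tends to $r$ in probability. The worse model is $z$ when $j=0$ and $x$ when $j=1$.

Fix $y\in\{x,z\}$ and write $\theta=\theta_y$. The fit is $\beta y$, where $\beta$ is a zero of

$$\Psi_j(\beta,\theta)=\sum_{i\le n-2l}y_i\psi(e_i+\mu_i^j-\beta y_i)+\tau\sum_{i\in J_y}\psi(e_i+\tau(\theta-\beta)).$$

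This function does not involve the other nuisance parameter. Use the same errors for $j=0$ and $j=1$. We claim that, uniformly in $\theta\in[0,1]$ and $|\beta-1|\le n^{-1/4}$,

$$\Psi_j(1,\theta)=O_p(n^{1/2}),\qquad\partial_\beta\Psi_j=-\|y\|^2(1+o_p(1)),\qquad\partial_\theta\Psi_j=s(1+o_p(1)),\tag{11}$$

$$|\Psi_1(\beta,\theta)-\Psi_0(\beta,\theta)|\le O_p(n^{1/4})+Cn^{3/4}|\beta-1|.\tag{12}$$

At $\beta=1$, the first sum in $\Psi_j$ has variance $O(n)$. Its mean is $O(n^{1/2})$, by (i) and the bound $|\lambda(t)-t|\le Ct^2$. The second sum is $\tau\sum_{J_y}\psi(e_i)+O(s)=O_p(n^{1/3})$. This proves the first part of (11).

In the two derivatives, replace each value of $\psi'$ by $\psi'(e_i)$. Since $\psi''$ is bounded, the errors are $O(n^{3/4})$ and $O(s\tau)$, respectively. Chebyshev's inequality then gives the rest of (11).

At $\beta=1$, the difference $\Psi_1-\Psi_0$ has mean $O(n^{1/4})$ by (ii), and variance at most $C\|\mu^1-\mu^0\|^2=O(n^{1/2})$. Its derivative in $\beta$ is bounded by $C\|\mu^1-\mu^0\|_1=O(n^{3/4})$. This proves (12).

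The function $\Psi_j$ is nonincreasing in $\beta$. By (11), with probability tending to one it has a unique zero $\beta_j(\theta)$ for every $\theta$. This zero is continuously differentiable in $\theta$, and uniformly in $\theta$,

$$\beta_j(\theta)=1+O_p(n^{-1/2}),\qquad\beta_j'(\theta)=\frac s{\|y\|^2}(1+o_p(1)).$$

Combining (11) and (12) gives

$$\beta_1(0)-\beta_0(0)=O_p(n^{-3/4})=o_p(s/\|y\|^2),$$

because $s/\|y\|^2\asymp n^{-2/3}$.

Now let $\theta_x,\theta_z$ be uniform on $[0,1]$, independent of each other and of $e$. Given $e$, the variable $\beta_j(\theta)$ has density $(1+o_p(1))\|y\|^2/s$ on the interval $[\beta_j(0),\beta_j(1)]$. The intervals for $j=0$ and $j=1$ coincide up to a fraction $o_p(1)$ of their length. So the two conditional laws are at total variation distance $o_p(1)$.

Given $e$, the fits in the two models are independent. Their joint conditional laws under $j=0$ and $j=1$ are therefore also at distance $o_p(1)$. Integrating over $e$ shows that the unconditional laws of the pair of fits are at distance $o(1)$.

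The two models do not depend on $j$ or on the nuisance parameters. Hence any fit-based selector satisfies

$$P_0\{\hat p=z\}+P_1\{\hat p=x\}\ge1-o(1),$$

where $P_j$ is the mixture over $(\theta_x,\theta_z)$. For each $n$ we can therefore choose $(j,\theta_x,\theta_z)$ so that the worse model is selected with probability at least $1/2-o(1)$. These choices form a problem in the required class. For it, $P\{L(\hat p)>r'\min L\}$ does not tend to zero for any $r'<r$. ∎

## References

Bellec, P.C. and Koriyama, T. (2023). Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. Ann. Probab. 1, 19–42.

Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. Biometrika 82, 877–886.

Härdle, W. (1987). An effective selection of regression variables when the error distribution is incorrectly specified. Ann. Inst. Statist. Math. 39, 533–548. (Statements and formula numbers are quoted from the technical report version.)

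Huber, P.J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. Ann. Statist. 1, 799–821.

Li, K.C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. Ann. Statist. 15, 958–975.

Mallows, C.L. (1973). Some comments on $C_p$. Technometrics 15, 661–675.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Ann. Statist. 17, 382–400.

Reiß, M., Rozenholc, Y. and Cuenod, C.-A. (2009). Pointwise adaptive estimation for robust and quantile regression. arXiv:0904.0543.

Ronchetti, E. (1985). Robust model selection in regression. Statist. Probab. Letters 3, 21–23.

Ronchetti, E. and Staudte, R.G. (1994). A robust version of Mallows' $C_p$. J. Amer. Statist. Assoc. 89, 550–559.

Shibata, R. (1981). An optimal selection of regression variables. Biometrika 68, 45–54.

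Sommer, S. and Huggins, R.M. (1996). Variables selection using the Wald test and a robust $C_p$. Appl. Statist. 45, 15–29.

Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model selection. arXiv:1507.05034.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. 5, 302–305.
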